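\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}

\title{Learnable Thresholds Cause Neural Collapse\\ in Deep Ordinal Regression:\\
An Analysis without the Unconstrained Feature Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ordinal Neural Collapse (ONC) is the concentration of the training features of an ordinal regressor on one point per class, arranged along a line. It was derived for free features, explicit regularization and fixed thresholds. We prove that in real networks it needs none of these: learning the thresholds causes it. We study unregularized gradient flow on the cumulative link likelihood, with all layers trained. For wide ReLU networks of any depth at least two, Gaussian initialization and arbitrary distinct inputs, we show that with high probability the thresholds become equally spaced and the latent variables of every class lying between two thresholds collapse onto their midpoint. The relative error tends to zero at finite width. For linearly independent inputs, the same holds at every width and from every initialization, once the loss is below a fixed constant. For the logit link we then also determine the rate, the effect of class imbalance and the limiting problem solved by the network, which is minimum-norm regression on the class ranks. If the last hidden layer is linear, the feature vectors collapse too; for arbitrary inputs this last step uses a normalization layer. The collapse can fail for linear models and for classes bounded on one side only.
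\end{abstract}

\section{Introduction}
After a deep classifier has fitted its training labels, its last-layer features keep moving. Those of each class approach a single point, and these points align with the classifier. \citet{papyan} named this \textbf{Neural Collapse (NC)}. Most explanations rest on the \textbf{Unconstrained Feature Model (UFM)} \citep{mixon,fang,zhu}, which replaces the features by free variables.

This replacement assumes the fact most in need of explanation. A real network pays for bending its function around the data, and it is unclear why training should keep paying once the labels are fitted. The end-to-end theorems known to us supply a reason from outside: weight decay, normalization, or inputs that are already clustered by class.

In \textbf{Ordinal Regression (OR)} the labels are ordered. The Cumulative Link Model (CLM) \citep{mccullagh} predicts them by comparing a scalar latent variable with a list of thresholds. \citet{ma} combined the CLM with the UFM and discovered \textbf{Ordinal Neural Collapse (ONC)}. Their proof concerns global minimizers of a regularized UFM with fixed thresholds, and they argue that fixing the thresholds is necessary. It leaves open whether the training of an actual network produces ONC, and what happens when the thresholds are learned, as they usually are.

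We answer both questions for gradient flow without regularization. Call a class \emph{interior} if it has a finite threshold on each side. We obtain the following properties in the limit of long training.
\begin{description}
\item[(ONC1)] \textit{The samples of each interior class collapse to one point.}
\item[(ONC2)] \textit{The features of all samples align with the last-layer weight vector.}
\item[(ONC3)] \textit{The thresholds become equally spaced, and each interior class sits midway between its two thresholds.}
\end{description}
Theorem~\ref{thm:wide} treats arbitrary data and wide networks, starting from random initialization. Theorem~\ref{thm:eos} treats linearly independent inputs at every width and gives sharper asymptotics. The statements about latent variables hold for plain ReLU networks. Those about feature vectors need a linear last hidden layer, as in the experiments of \citep{ma}, and in Theorem~\ref{thm:wide} a normalization before it. If the two outermost thresholds are finite, every class is interior.

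The mechanism is a difference in growth rates. To reach a margin $u$, the gaps between thresholds must grow like $u$, whereas the weights of a depth-$L$ network need only grow like $u^{1/L}$. Gradient flow therefore comes to economize on the gaps and to treat the network as free. An interior class needs a gap of $2u$ plus its own spread, so the smallest gaps leave no room for any spread.

\section{Related work}
\noindent\textbf{UFM and its extensions.}
NC is optimal in the regularized UFM, whose landscape is benign \citep{fang,zhu}. Implicit bias toward and away from NC is studied in \citep{ji,garrod}. The ordinal version is due to \citep{ma} and has since been used as a representation prior \citep{son}.

\smallskip\noindent\textbf{NC beyond the UFM.}
\citet{jacot} prove approximate within-class collapse for gradient descent with weight decay, square loss and a linear head. \citet{wu} prove it for noisy, regularized training of a three-layer mean-field network. \citet{pan} and \citet{sukenik} treat near-optimal or optimal points of normalized networks with weight decay. \citet{min} obtain NC from unregularized gradient flow for shallow ReLU networks on orthogonally separable data. We know of no published result that gives collapse on arbitrary data with neither regularization nor normalization.

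\smallskip\noindent\textbf{Implicit bias.}
Gradient methods maximize the margin of linear classifiers \citep{soudry}, and approach Karush--Kuhn--Tucker (KKT) points of the margin problem for homogeneous networks \citep{lyu}. Our variable $u$ is a version of the smoothed margin of \citet{lyu}. Parameters of different degrees of homogeneity are treated unequally \citep{nacson,kunin}.

The closest work is that of \citet{kunin}, on whose argument our inequality \eqref{eq:lyap} is modelled. Assuming that the normalized parameters converge, they obtain a KKT point of a problem that penalizes only the fastest-growing parameters. They also show that the global optimum of this problem exhibits NC when the features are normalized. A KKT point, however, need not be collapsed. We assume no convergence, prove that the flow attains the global optimum, and identify the problem solved by the remaining parameters. Other borrowed tools are credited where they are used.

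\section{Formulation}\label{sec:form}
\paragraph{OR and CLM.}
The data are $(x_i,y_i)$, $i=1,\dots,N$, with $y_i\in\{1,\dots,Q\}$ and $Q\ge3$. Class $q$ has $n_q$ samples. The interior classes $2,\dots,Q-1$ are nonempty. Classes $1$ and $Q$ may be empty, which gives the model with finite outermost thresholds. We put $b_0=-\infty$ and $b_Q=\infty$, fix the origin by $b_1=0$, and write
\[
\delta_q=b_q-b_{q-1}>0\quad(2\le q\le Q-1),\qquad \tau_i=2y_i-3 .
\]
The inverse link $g$ is a distribution function with a positive, even, strictly log-concave density. The logit and probit models qualify. Put $G=1-g$. The hazard rate $\eta=g'/G$ is nondecreasing \citep{bagnoli}.

A sample with latent variable $z_i$ has margins $\mu_i^-=z_i-b_{y_i-1}$ and $\mu_i^+=b_{y_i}-z_i$. We list all finite margins as $\mu_k$. Each is a linear form in $(z,\delta)$, and
\begin{equation}\label{eq:ideal}
\mu_k(\tau,2\one)=1\qquad\text{for every }k .
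\end{equation}
The negative log-likelihood is
\[
\cL(z,\delta)=-\sum_{i=1}^N\log(1-e_i),\qquad e_i=G(\mu_i^-)+G(\mu_i^+).
\]

\paragraph{Networks.}
The latent variables are $z_i=f_i(\theta)$, where
\begin{equation}\label{eq:net}
f_i(\theta)=w^\top h_i,\qquad h_i=\sigma(U\phi_i),\qquad \phi_i=\phi_\vartheta(x_i),\qquad\theta=(\vartheta,U,w).
\end{equation}
Here $\sigma(a)=\max(a,\beta a)$ with $\beta\in[0,1]$. We call this a \emph{rectifier}; it includes the ReLU and the identity. The backbone $\phi$ is locally Lipschitz in $\vartheta$. We assume that $\phi$, $g$ and $\exp$ are definable in one o-minimal structure. This holds for the usual architectures and for both links above \citep{dries,speissegger}.

A \emph{multilayer perceptron (MLP)} of depth $L\ge2$ is the special case
\[
h_i^0=x_i,\qquad a_i^l=W_lh_i^{l-1},\qquad h_i^l=\sigma_l(a_i^l)\ \ (l<L),\qquad U=W_{L-1},\quad w^\top=W_L,
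\]
with rectifiers $\sigma_l$. A first-layer bias is obtained by appending a coordinate $1$ to the inputs.

\paragraph{Gradient flow.}
We measure gaps by $|\delta|^2=\delta^\top M\delta$, where $M$ is positive definite and $\omega=M\one$ has positive entries. Put $J=|\one|^2=\sum_q\omega_q$. Training the gaps gives $M=I$. Training $b_2,\dots,b_{Q-1}$ directly gives $M=T^\top T$, with $T$ the cumulative-sum matrix. A separate learning rate rescales $M$. Inner products and gradients in $\delta$ refer to this norm, and $\theta$ carries the Euclidean norm.

A \emph{trajectory} is an absolutely continuous curve $P=(\theta,\delta)$ such that, for almost every $t$,
\begin{equation}\label{eq:flow}
\dot\theta=-\sum_i\frac{\partial\cL}{\partial z_i}\,\xi_i,\quad \xi_i\in\partial f_i(\theta),\qquad \dot\delta=-\nabla_\delta\cL .
\end{equation}
Here $\partial$ is the Clarke subdifferential \citep{clarke}. We use two standard facts.
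\begin{itemize}
\item Along an absolutely continuous curve, a definable locally Lipschitz $f$ satisfies $\dot f=\ip{\xi}{\dot\theta}$ for all $\xi\in\partial f$, at almost every time \citep[Theorem~5.8]{davis}. Hence $\dot\cL=-|\dot P|^2$ and $|P(t)-P(0)|\le\sqrt{t\cL(0)}$, and trajectories extend to all $t\ge0$.
\item If $f_i$ is positively $1$-homogeneous in a block $W$ of parameters, then $\ip{\xi_i}{W}=f_i$. This is Euler's identity, which survives limits and convex combinations of gradients.
\end{itemize}

\paragraph{Terminal phase and ONC.}
The \emph{terminal phase} consists of the times at which $\cL<1/2$. There we define
\[
u=G^{-1}(\cL)>0,\qquad R=|(w,\delta)|,\qquad \gamma=\frac{|\delta|}{2\sqrt J\,u},\qquad s=\sum_q\omega_q(\delta_q-2u).
\]
Since $G(\mu_k)\le\cL$, every margin is at least $u$. So all samples are classified correctly, $|z_i|\ge u$ and $\delta_q\ge2u$. For an interior sample, $z_i-u\tau_i=\sum_{q<y_i}(\delta_q-2u)+(\mu_i^--u)$ and $0\le\mu_i^--u\le\delta_{y_i}-2u$. With the Cauchy--Schwarz inequality, this gives
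\begin{equation}\label{eq:squeeze}
0\le s\le2Ju(\gamma-1),\qquad |z_i-u\tau_i|\le s/\min_q\omega_q\quad\text{for interior }i .
\end{equation}
The parameters diverge, so collapse is measured relative to their scale. With $\hat w=w/|w|$, we define \emph{latent collapse} (L) and \emph{alignment} (A) as the following limits for $t\to\infty$:
\begin{align}
&\delta_q/u\to2\ \text{ for all interior }q,\qquad z_i/u\to\tau_i\ \text{ for all interior }i,\tag{L}\\
&\bigl(|w|\,h_i-z_i\hat w\bigr)/u\to0\ \text{ for all }i.\tag{A}
\end{align}
Property (L) is ONC3 together with ONC1 in the latent space. Since $|z_i|\ge u$, property (A) gives ONC2. Together they give $|w|h_i/u-\tau_i\hat w\to0$ for interior $i$, which is ONC1 for the feature vectors.

\section{Theoretical results based on gradient flow analysis}
We begin with the inequality behind all the proofs. In the terminal phase, for a margin $\mu_k$ of sample $i$, put
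\begin{equation}\label{eq:weights}
\pi_k=\frac{g'(\mu_k)}{(1-e_i)\,g'(u)},\qquad\Gamma=\sum_k\pi_k\nabla\mu_k,\qquad\alpha_i=\pi_i^--\pi_i^+ .
\end{equation}
Here $\nabla\mu_k$ is the gradient in $P$ formed with the $\xi_i$ of \eqref{eq:flow}, and infinite margins have weight zero. Thus $\Gamma$ is the gradient of $u$, and
\begin{equation}\label{eq:blocks}
\Gamma_\theta=\sum_i\alpha_i\xi_i,\qquad (M\Gamma_\delta)_q=\sum_{y_i=q}\pi_i^+-\sum_{y_i>q}\alpha_i .
\end{equation}
Call a direction $v$ \emph{admissible} if $\ip{\nabla\mu_k}{v}\ge1$ for all $k$.

\begin{lemma}\label{lem:vel}
In the terminal phase, $\sum_k\pi_k\ge1$, the ratio $R/u$ is nonincreasing, and $u$ increases to infinity. The velocity $V=dP/du$ equals $\Gamma/|\Gamma|^2$ and is bounded. At almost every time, each admissible $v$ satisfies
\begin{equation}\label{eq:vel}
|V|^2\le\ip Vv,\qquad\text{and hence}\qquad |V|\le|v|,\qquad\ip Vv\le|v|^2-|V-v|^2 .
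\end{equation}
\end{lemma}
\begin{proof}
As $\mu_k\ge u$, we have $g'(\mu_k)\ge\eta(u)G(\mu_k)$. Since $e/(1-e)\ge-\log(1-e)$,
\begin{equation}\label{eq:hazard}
\sum_k\frac{g'(\mu_k)}{1-e_i}\ge\eta(u)\sum_i\frac{e_i}{1-e_i}\ge\eta(u)\cL=g'(u).
\end{equation}
So $\sum_k\pi_k\ge1$, and $\ip\Gamma v\ge1$ for admissible $v$. The flow gives $\dot P=g'(u)\Gamma$ and $\dot u=g'(u)|\Gamma|^2$.

The direction with blocks $w/u$ and $\delta/u$, and zeros elsewhere, changes $\mu_k$ at rate $\mu_k/u$. It is therefore admissible, and $|\Gamma|\ge u/R$. Thus $u$ is a locally bi-Lipschitz change of time and $V=\Gamma/|\Gamma|^2$. Dividing $\ip\Gamma v\ge1$ by $|\Gamma|^2$ proves \eqref{eq:vel}. In particular $dR/du\le|V|\le R/u$, so $R/u$ is nonincreasing and $V$ is bounded. Finally, $\dot u\ge c\,g'(u)$ for some $c>0$, which forces $u\to\infty$.
\end{proof}

The next theorem holds for any backbone. It shows that the cost of the network disappears from the dynamics.

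\begin{theorem}\label{thm:any}
Let a trajectory of a network \eqref{eq:net} reach the terminal phase.
\begin{enumerate}
\item[(a)] We have $(w,U)/u\to0$, and $\gamma$ has a limit $\gamma_\infty$. At every time of the terminal phase, $1\le\gamma_\infty\le R/(2\sqrt Ju)$. Property {\rm(L)} holds if and only if $\gamma_\infty=1$.
\item[(b)] If the smallest eigenvalue of the tangent kernel $(\ip{\xi_i}{\xi_j})_{ij}$ stays bounded away from zero at large times, then {\rm(L)} holds.
\item[(c)] If $\sigma$ is the identity, then $|w|h_i-z_i\hat w=O(|w|\,|\phi_i|)$. In particular, {\rm(A)} holds if the $\phi_i$ stay bounded.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) By Euler's identity, the direction $v$ with blocks $w/(2u)$, $U/(2u)$ and $\delta/u$ is admissible. Let $\Psi=\frac12|w|^2+\frac12|U|^2+|\delta|^2$. Then $d\Psi/du=2u\ip Vv$, so \eqref{eq:vel} yields
\begin{equation}\label{eq:lyap}
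\frac{d}{d\log u}\,\frac{\Psi}{u^2}\le-2|V-v|^2-\frac{|w|^2+|U|^2}{2u^2}.
\end{equation}
Hence $\Psi/u^2$ converges, and both terms on the right are integrable in $\log u$. The function $(w,U)/u$ is bounded, and it is Lipschitz in $\log u$ because $V$ is bounded. Being square integrable, it tends to zero. So $|\delta|/u$ converges. The bounds on $\gamma_\infty$ and the criterion for (L) follow from \eqref{eq:squeeze} and Lemma~\ref{lem:vel}. Integrability also gives a sequence of times tending to infinity along which
\begin{equation}\label{eq:seq}
V-(0,\delta/u)\to0 .
\end{equation}

(b) Along this sequence, $|V|\to2\sqrt J\gamma_\infty$ and $\Gamma_\theta\to0$. The hypothesis and \eqref{eq:blocks} give $\alpha\to0$. By \eqref{eq:ideal},
\[
\ip\alpha\tau+\ip{\Gamma_\delta}{2\one}=\sum_k\pi_k\ge1 .
\]
Thus $\liminf2\sqrt J|\Gamma|\ge1$. Since $|\Gamma|=1/|V|$, this says $\gamma_\infty\le1$.

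(c) With $\psi=-\sum_i(\partial\cL/\partial z_i)\phi_i$ we have $\dot U=w\psi^\top$ and $\dot w=U\psi$. So $UU^\top-ww^\top$ is constant, which is the balancedness law of \citep{du}. For $\Pi=I-\hat w\hat w^\top$, the matrix $\Pi UU^\top\Pi$ is therefore bounded. Now use $|w|h_i-z_i\hat w=|w|\,\Pi U\phi_i$ and $|w|=o(u)$.
\end{proof}

Part (b) assumes something about the entire trajectory, along which the weights diverge. The two main theorems make no such assumption. In the first, a layer $l$ with $2\le l\le L-2$ may use the normalization $\sigma_l(a)=a/\sqrt{\eps_0+|a|^2/m}$ in place of a rectifier, for a fixed $\eps_0>0$.

\begin{theorem}[ONC on arbitrary data]\label{thm:wide}
Let the inputs be nonzero and pairwise non-parallel, as distinct inputs are once a coordinate $1$ is appended. Fix any labels, any initial gaps and any depth $L\ge2$. Consider an MLP with hidden widths $m$ and a nonlinear rectifier $\sigma_1$. Initialize its weights as independent centered Gaussians of variance $2/\text{fan-in}$. With probability tending to one as $m\to\infty$, every trajectory from this initialization reaches the terminal phase and satisfies {\rm(L)}.

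If $\sigma_{L-2}$ is a normalization and $\sigma_{L-1}$ is the identity, these trajectories also satisfy {\rm(A)}, and hence {\rm ONC1--3}.
\end{theorem}
\begin{proof}
Proposition~\ref{prop:gap} gives $\eps_*>0$, independent of $m$, such that $\gamma_\infty$ never lies in $(1,1+\eps_*)$. By Proposition~\ref{prop:early}, with probability tending to one, $R/(2\sqrt Ju)<1+\eps_*$ at some time of the terminal phase. Theorem~\ref{thm:any}(a) then forces $\gamma_\infty=1$. A normalization has bounded output, so the last statement follows from Theorem~\ref{thm:any}(c).
\end{proof}

Large width is used only on a bounded time interval. For linearly independent inputs it is not needed at all, and we can find the counterpart of the equations of state (EOS) of \citep{ma}.

\begin{theorem}[ONC at every width, EOS, and the limiting network]\label{thm:eos}
Let the inputs be linearly independent and let $g$ be logistic. Consider any MLP of depth $L\ge2$ with rectifiers, of any widths, and any trajectory that reaches the terminal phase. Then $u=\log t+O(1)$ and $|\theta|=\Theta(u^{1/L})$, and the following hold.
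\begin{enumerate}
\item[(a)] For every interior class $q$ and every sample $i$ in it,
\begin{equation}\label{eq:eos}
z_i=\frac{b_{q-1}+b_q}{2}+O\bigl(u^{-1+1/L}\bigr),\qquad
\delta_q=2u+2\log\frac{2Jn_q}{\omega_q}+O\bigl(u^{-1+1/L}\bigr).
\end{equation}
\item[(b)] If $\sigma_{L-1}$ is the identity, then {\rm(A)} holds with error $O(u^{-1/L})$. Hence {\rm ONC1--3} hold.
\item[(c)] Every limit point of $u^{-1/L}\theta$ is a KKT point of
\begin{equation}\label{eq:reg}
\min_\theta|\theta|^2\quad\text{subject to}\quad
\begin{cases}
f_i(\theta)=\tau_i,&1<y_i<Q,\\
f_i(\theta)\le\tau_i,&y_i=1,\\
f_i(\theta)\ge\tau_i,&y_i=Q.
\end{cases}
\end{equation}
\end{enumerate}
\end{theorem}

A KKT point is a feasible $\theta\in\sum_i\nu_i\,\partial f_i(\theta)$ with $\nu_i\le0$ on class $1$, $\nu_i\ge0$ on class $Q$, and $\nu_i=0$ for inactive constraints. The proof is in Appendix~\ref{app:eos}.

The first relation in \eqref{eq:eos} is stronger than (L). The spread of a class tends to zero without any rescaling, although the classes move infinitely far apart. This is the midpoint law of \citep{ma}, now for a trained network with learned thresholds. The second relation describes class imbalance. When the gaps are the trained parameters, it gives
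\begin{equation}\label{eq:imb}
\delta_q-\delta_{q'}\longrightarrow2\log(n_q/n_{q'}),
\end{equation}
whatever the depth, the widths and the inputs in the theorem.

\section{Examples}
Two examples, both with the logit link, $Q=3$ and $M=1$, show that the scope of Theorem~\ref{thm:eos} cannot be enlarged in the obvious directions.

\paragraph{Depth is necessary.}
Take the linear model $z_i=w^\top x_i$, with $x_1=(1,0)$ and $x_2=(2,\frac14)$ in class $2$. Start from $w=(\kappa,0)$ and $\delta_2=3\kappa$ with $\kappa$ large. Initially $u=\kappa-O(1)$ and $R=\sqrt{10}\,\kappa$. The proof of Lemma~\ref{lem:vel} uses only linearity in $w$, so $|w|\le4u$ at all times. But (L) would require $w/u\to(1,-4)$, which has norm $\sqrt{17}$. So (L) fails, whereas it holds on these data for every deeper MLP that reaches the terminal phase.

\paragraph{Two thresholds are necessary.}
Put $x_1=(1,0,0)$ and $x_2=(2,1,0)$ in class $3$, and $x_3=(0,0,1)$ in class $2$. Use one linear hidden unit, so that $f_i=wUx_i$. At a KKT point of \eqref{eq:reg} we have $U^\top=w\sum_i\nu_ix_i$. Hence $f_2-2f_1=w^2\nu_2\ge0$, while $f_1\ge3$. By Theorem~\ref{thm:eos}(c), $\liminf z_2/z_1\ge2$, and class $3$ does not collapse. In binary classification both classes are one-sided, so the mechanism of this paper is absent there.

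\section{Discussion}
\paragraph{Perspectives and future directions.}
Threshold models are attractive because they do not prescribe distances between labels. Theorem~\ref{thm:eos}(c) shows that a deep network trained long enough prescribes them anyway: on the interior classes it solves a regression problem with equally spaced targets. The theorems also hold for random labels, so ONC on the training set is not by itself evidence that an order has been learned.

Relation \eqref{eq:imb} shows that learned thresholds give rarer classes narrower intervals. This agrees with the observation in \citep{ma} that fixed thresholds serve minority classes better. Turning it into a statement about test error is a natural next step.

\paragraph{Limitations.}
We treat continuous time, symmetric links and linearly parameterized thresholds, and our rates are logarithmic in time. The experiments of \citep{ma} use Adam, weight decay on the network only, and a softplus parameterization. Our theorems do not describe that dynamics. The width needed in Theorem~\ref{thm:wide} is not explicit. For linearly dependent inputs and a ReLU network without normalization, we prove latent collapse but have not proved alignment of the feature vectors.

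\paragraph{Conclusion.}
In deep ordinal regression, gradient flow minimizes the gaps between thresholds before it minimizes the weights. This alone collapses the latent variables of the interior classes, on arbitrary data for wide networks and at every width for linearly independent inputs.

\appendix
\section{A gap that does not depend on the width}
\begin{proposition}\label{prop:gap}
Fix the data, $g$, $M$, the depth and the type of each layer of an MLP, with normalizations allowed as in Theorem~\ref{thm:wide}. Over all widths and all trajectories that reach the terminal phase, $\gamma_\infty$ takes only finitely many values.
\end{proposition}

\subsection{Asymptotic critical values}
The following lemma is a set-valued form of the theorems in \citep{kos,dacunto}. Its proof uses the monotonicity theorem, definable choice and cell decomposition \citep{dries}.

\begin{lemma}\label{lem:sard}
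Let $\Omega\subset\R^n$, $F:\Omega\to\R$ and $\cG\subset\Omega\times\R^n$ be definable. Suppose that along every $C^1$ curve $P$ in $\Omega$, at almost every parameter value, $(F\circ P)'=\ip p{P'}$ for all $p$ with $(P,p)\in\cG$. Then there are finitely many real limits of sequences $F(P_j)$ with $(P_j,p_j)\in\cG$, $|P_j|\to\infty$ and $|P_j||p_j|\to0$.
\end{lemma}
\begin{proof}
The set of these limits is definable. If it is infinite, it contains an interval $I$. For $r,\zeta>0$, let
\[
Y_{r,\zeta}=\{F(P):(P,p)\in\cG,\ |P|=r,\ r|p|<\zeta\}.
\]
Choose a witness $(P(y),p(y))$ for each $y\in Y_{r,\zeta}$, definably in $(y,r,\zeta)$. There is $n_0$, independent of $(r,\zeta)$, such that $Y_{r,\zeta}$ is a union of at most $n_0$ points and open intervals, with $P(y)$ of class $C^1$ and coordinatewise monotone on each interval. On such an interval $1=\ip p{P'}\le(\zeta/r)|P'|$ almost everywhere, and $\int|P'|\le2nr$. Its length is thus at most $2n\zeta$. The $\zeta$-neighborhood of $Y_{r,\zeta}$ has measure at most $n_0(2n+2)\zeta$.

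For $y\in I$, the definable function
\[
r\mapsto\min\bigl(1,\ \inf\{|F(P)-y|+r|p|:(P,p)\in\cG,\ |P|=r\}\bigr)
\]
has lower limit $0$ at infinity, and hence limit $0$. So $y$ lies in the $\zeta$-neighborhood of $Y_{r,\zeta}$ for all large $r$. Fatou's lemma gives $|I|\le n_0(2n+2)\zeta$ for every $\zeta$, a contradiction.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:gap}}
\emph{Step 1: an enlarged gradient.}
A \emph{backward family} for sample $i$ consists of vectors $d_i^1,\dots,d_i^L$ with $d_i^L=1$ that obey the following rules, where $c_i^l=W_{l+1}^\top d_i^{l+1}$. At a normalization, $d_i^l=D\sigma_l(a_i^l)^\top c_i^l$. At a rectifier, $(d_i^l)_j=\sigma_l'((a_i^l)_j)(c_i^l)_j$ if $(a_i^l)_j\ne0$, and $(d_i^l)_j$ is arbitrary otherwise. The family defines
\begin{equation}\label{eq:back}
\xi_i=\bigl(d_i^l(h_i^{l-1})^\top\bigr)_{l=1}^L .
\end{equation}
By Clarke's chain rule \citep{clarke}, each element of $\partial f_i$ is a convex combination of outputs of backpropagation. The rules are affine in $(d_i^l)_l$, so each such element has the form \eqref{eq:back}.

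Every vector \eqref{eq:back} obeys the chain rule along $C^1$ curves. Indeed, almost everywhere on the set where $(a_i^l)_j=0$, the derivatives of $(a_i^l)_j$ and $(h_i^l)_j$ vanish. Hence $\ip{d_i^l}{(a_i^l)'}=\ip{c_i^l}{(h_i^l)'}$ almost everywhere. Inserting $(a_i^l)'=W_l'h_i^{l-1}+W_l(h_i^{l-1})'$ and telescoping gives $f_i'=\ip{\xi_i}{\theta'}$.

Let $\Omega=\{\cL<1/2\}$ and $F=\log\gamma$. Let $\cG$ consist of the pairs $(P,p)$ with
\[
p=\frac{(0,\delta)}{|\delta|^2}-\frac{\Gamma}{u},
\]
where $\Gamma$ is formed as in \eqref{eq:weights} from any backward families. For each fixed architecture, these objects satisfy the hypotheses of Lemma~\ref{lem:sard}.

\smallskip\noindent\emph{Step 2: the limit is an asymptotic critical value.}
With $v_0=(0,\delta/u)$ we have $up=v_0/|v_0|^2-V/|V|^2$. This tends to zero along the sequence \eqref{eq:seq}, since $|v_0|\ge2\sqrt J$. As $V$ is bounded, $|P|=O(u)$. So $|\delta|\to\infty$, $|P||p|\to0$ and $F\to\log\gamma_\infty$ along that sequence.

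Rescaling weight matrices by constants preserves these three limits. We may therefore take every normalization to be $a\mapsto a/\sqrt{1+|a|^2}$, which does not involve the width.

\smallskip\noindent\emph{Step 3: reduction to bounded width.}
We use Carath\'eodory's theorem, in the spirit of the width bound for minimizers in \citep{jacotsparse}. Fix $(P,p)\in\cG$. For a hidden layer $l$, let $X_l$ have the $4N$ columns $a_i^l,h_i^l,c_i^l,d_i^l$, and call its rows $r_j\in\R^{4N}$. The matrix $X_l^\top X_l=\sum_jr_jr_j^\top$ is a nonnegative combination of at most $m_*=2N(4N+1)$ of the matrices $r_jr_j^\top$. Thus there is a matrix $\tilde X_l$ with $m_*$ rows, each a nonnegative multiple of a row of $X_l$, such that $\tilde X_l^\top\tilde X_l=X_l^\top X_l$. Equality of these Gram matrices gives a partial isometry $O_l$ with
\[
O_lX_l=\tilde X_l,\qquad O_l^\top\tilde X_l=X_l .
\]
Let $O_0$ and $O_L$ be identities, and put $\tilde W_l=O_lW_lO_{l-1}^\top$. The columns of the matrices $\tilde X_l$ then satisfy
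\[
\tilde W_l\tilde h_i^{l-1}=\tilde a_i^l,\qquad\tilde W_{l+1}^\top\tilde d_i^{l+1}=\tilde c_i^l .
\]
They also satisfy $\tilde h_i^l=\sigma_l(\tilde a_i^l)$ and the backward rules. At a rectifier this follows from positive homogeneity. At a normalization, these are linear relations among the columns whose coefficients depend only on their inner products.

We have built a network of hidden widths $m_*$ with the same outputs and with $|\tilde\theta|\le|\theta|$. Its tangent kernel $\sum_l\ip{\tilde d_i^l}{\tilde d_j^l}\ip{\tilde h_i^{l-1}}{\tilde h_j^{l-1}}$ is also unchanged. Keeping $\delta$, we obtain a pair $(\tilde P,\tilde p)$ for this network with
\[
F(\tilde P)=F(P),\qquad|\tilde p|=|p|,\qquad|\delta|\le|\tilde P|\le|P| .
\]
Apply this to the sequence of Step 2. Then $\log\gamma_\infty$ belongs to the finite set that Lemma~\ref{lem:sard} assigns to the single architecture of width $m_*$. \qed

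\section{The early phase of wide networks}
\begin{proposition}\label{prop:early}
In the setting of Theorem~\ref{thm:wide}, fix $\eps_*>0$. With probability tending to one, every trajectory has a time at which $\cL<1/2$ and $R/(2\sqrt Ju)<1+\eps_*$.
\end{proposition}
\begin{proof}
\emph{Step 1: initialization.}
This step is standard; compare \citep{duwide}. Let $H_l$ have columns $h_i^l$. Conditionally on layer $l-1$, the rows of $(a_i^l)_i$ are independent Gaussian vectors. By the law of large numbers and induction, $H_l^\top H_l/m$ converges in probability to a deterministic matrix $\Sigma_l$.

The functions $v\mapsto\sigma_1(v^\top x_i)$ have kinks on distinct hyperplanes. They are therefore linearly independent, and $\Sigma_1\succ0$. If $\Sigma_{l-1}\succ0$, the limiting Gaussian vector in layer $l$ has full support in $\R^N$. Its rectified coordinates are then linearly independent, and a normalization only multiplies its coordinates by positive constants. So $\Sigma_l\succ0$ for every hidden layer.

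With probability tending to one, $W_2,\dots,W_L$ have operator norm at most $4$. On this event, moving $\theta$ by $r\le1$ moves each $h_i^l$ by $O(r\sqrt m)$, by induction on $l$. Hence there are constants $r_0,c>0$ such that, with probability tending to one, the smallest singular value of $H=H_{L-1}$ is at least
\[
\kappa=c\sqrt m\qquad\text{whenever }|\theta-\theta(0)|\le r_0 .
\]
The initial outputs are bounded in probability. So $\cL(0)\le A$ outside an event of arbitrarily small probability, for a suitable constant $A$. The rest of the proof is deterministic, with $m$ large. Let $t_*\le\infty$ be the first time at which $|\theta-\theta(0)|=r_0$.

\smallskip\noindent\emph{Step 2: progress before $t_*$.}
Let $v$ have $\delta$-block $2\one$, $w$-block $H(H^\top H)^{-1}\tau$, and zeros elsewhere. By \eqref{eq:ideal}, it raises every margin at rate one, and $|v|\le2\sqrt J+|\tau|/\kappa$. All margins are at least $\mu_*=G^{-1}(1-e^{-A})$. Arguing as in \eqref{eq:hazard} gives $\ip{\dot P}v\ge\eta(\mu_*)\cL$. Thus $\dot\cL\le-c_1\cL^2$ and $\cL(t)\le1/(c_1t)$, with $c_1>0$ independent of $m$.

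At $t_0=4/c_1$ we have $\cL\le1/4$ and $R\le R_0:=4+|\delta(0)|+\sqrt{At_0}$. By \eqref{eq:vel}, for $t_0\le t\le t_*$,
\[
\frac{R}{2\sqrt Ju}\le1+\frac{|\tau|}{2\sqrt J\kappa}+\frac{R_0}{2\sqrt J\,G^{-1}(1/(c_1t))}.
\]
Choose $T\ge t_0$, independent of $m$, for which the last term is below $\eps_*/2$. It remains to show that $t_*>T$.

\smallskip\noindent\emph{Step 3: the weights barely move before $T$.}
Up to time $\min(T,t_*)$, the pair $(z,\delta)$ lies in
\[
\mathcal K=\{\cL\le A,\ |\delta|\le|\delta(0)|+\sqrt{AT}\}.
\]
On $\mathcal K$ the gaps are bounded away from zero, the margins are bounded below, and the gradient of $\cL$ is bounded. Let
\[
\cL_*(\delta)=\inf_z\cL(z,\delta)=-\sum_{q=2}^{Q-1}n_q\log\bigl(1-2G(\delta_q/2)\bigr).
\]
Suppose that $\nabla_z\cL\to0$ along a sequence in $\mathcal K$. The margins of classes $1$ and $Q$ then tend to infinity. For interior samples, $g'(\mu_i^+)-g'(\mu_i^-)\to0$. Since $g'$ is even and strictly decreasing on $[0,\infty)$, this gives $\mu_i^+-\mu_i^-\to0$. Hence $\cL-\cL_*\to0$ and $\nabla_\delta\cL-\nabla\cL_*\to0$. Consequently, for each $\zeta>0$ there is $C_\zeta$ such that
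\begin{equation}\label{eq:slave}
\cL-\cL_*+|\nabla_\delta\cL-\nabla\cL_*|\le\zeta+C_\zeta|\nabla_z\cL|\qquad\text{on }\mathcal K .
\end{equation}

Before $t_*$ we have $|\dot w|=|H\nabla_z\cL|\ge\kappa|\nabla_z\cL|$, so $\int_0^{t_*}|\nabla_z\cL|^2dt\le A/\kappa^2$. During $[0,1/\kappa]$ the parameters move by at most $\sqrt{A/\kappa}<r_0$. Some $t_1$ in this interval has $|\nabla_z\cL|^2\le A/\kappa$. Now integrate
\[
\frac d{dt}(\cL-\cL_*)=-|\dot\theta|^2+\ip{\nabla_\delta\cL-\nabla\cL_*}{\dot\delta}
\]
from $t_1$, and use \eqref{eq:slave} and $\cL\ge\cL_*$. This gives
\[
\int_{t_1}^{\min(T,t_*)}|\dot\theta|^2dt\le C(1+T)\zeta+o(1)\qquad(m\to\infty),
\]
with $C$ independent of $\zeta$. As $\zeta$ is arbitrary, the Cauchy--Schwarz inequality shows that $\theta$ moves by $o(1)$ up to time $\min(T,t_*)$. So $t_*>T$ for large $m$.
\end{proof}

\section{Derivation of the EOS}\label{app:eos}
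We prove Theorem~\ref{thm:eos}. Primes denote derivatives in $u$. Estimates hold for almost every large $u$, and the constants $c,C>0$ may depend on the trajectory. Put $\eps=|\theta|/u$.

By Euler's identity, all the $|W_l|^2$ have the same time derivative. So Theorem~\ref{thm:any}(a) gives $\eps\to0$. Conversely, $u\le|z_i|\le C|\theta|^L$. Using also that $V$ is bounded, we get
\begin{equation}\label{eq:eps}
\eps\to0,\qquad\eps\ge c\,u^{-1+1/L},\qquad|(\log\eps)'|\le|V|/|\theta|+1/u\to0 .
\end{equation}

\subsection{Steering one sample}
Choose vectors $x_i^*$ with $\ip{x_i^*}{x_j}$ equal to $1$ for $j=i$ and $0$ otherwise. Let $E_i$ be the direction with first-layer block $(W_1x_i)(x_i^*)^\top$ and zeros elsewhere. Then $|E_i|\le C|\theta|$. The first block of $\xi_j$ has the form $d_j^1x_j^\top$, so Euler's identity gives
\[
\ip{\xi_i}{E_i}=z_i,\qquad\ip{\xi_j}{E_i}=0\quad(j\ne i).
\]
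Thus $\ip{\Gamma_\theta}{E_i}=\alpha_iz_i$. Since $|z_i|\ge u$,
\begin{equation}\label{eq:alpha}
|\alpha_i|\le C\eps\,|\Gamma_\theta| .
\end{equation}
Define
\[
r=\frac{\theta}{Lu},\qquad v_\theta=r+\sum_{i\text{ interior}}\frac{\tau_i-z_i/u}{z_i}\,E_i,\qquad v_\delta=2\one .
\]
This direction changes an interior $z_i$ at rate $\tau_i$. It changes the other $z_i$ at rate $z_i/u$, which is at most $\tau_i$ on class $1$ and at least $\tau_i$ on class $Q$. So it is admissible by \eqref{eq:ideal}. By \eqref{eq:squeeze}, $|v_\theta-r|\le C\eps s/u\le C\eps$. Since $s'=\ip{V_\delta-2\one}{\one}$, the inequality $|V|^2\le\ip Vv$ reads
\begin{equation}\label{eq:master}
2s'+|V_\delta-2\one|^2+|V_\theta|^2\le\ip{V_\theta}{v_\theta}.
\end{equation}

\subsection{The slack is a relative entropy}
For the logistic link, $\mu_k\ge u$ implies
\begin{equation}\label{eq:exp}
\pi_k=e^{u-\mu_k}\bigl(1+O(e^{-u})\bigr),\qquad\sum_k\pi_k=1+O(e^{-u}).
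\end{equation}
Let $\hat\pi=\pi/\sum_k\pi_k$. Let $\pi^*$ be the probability vector with weight $\omega_q/(2Jn_q)$ on each margin of each sample in an interior class $q$, and weight zero on classes $1$ and $Q$. Then $\sum_k\pi_k^*(\mu_k-u)=s/(2J)$. Writing $\mathrm{Ent}$ for the Shannon entropy, we obtain from \eqref{eq:exp}
\begin{equation}\label{eq:kl}
D:=\frac s{2J}-\mathrm{Ent}(\pi^*)=\mathrm{KL}(\pi^*\|\hat\pi)+O(e^{-u}).
\end{equation}

\begin{lemma}\label{lem:D}
$|D|\le C\eps^2$.
\end{lemma}
\begin{proof}
The lower bound follows from \eqref{eq:kl} and \eqref{eq:eps}. For the upper bound, put $X=|V-(0,2\one)|$. We first claim that
\begin{equation}\label{eq:pl}
\min(D,1)\le C(X^2+\eps^2).
\end{equation}
It suffices to treat $X$ below a small constant. Then $\Gamma=V/|V|^2=(0,\one/(2J))+O(X)$. By \eqref{eq:alpha}, $\alpha=O(\eps X)$. So \eqref{eq:blocks} gives
\[
\sum_{y_i=q}\pi_i^+=\frac{\omega_q}{2J}+O(X)
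\]
for each interior class $q$. For a sample in this class, $\pi_i^+$ and $\pi_i^-$ differ by $O(X)$. By \eqref{eq:exp}, their geometric mean is $e^{u-\delta_q/2}(1+O(e^{-u}))$, and the main term does not depend on $i$. Therefore $\hat\pi_k=\pi_k^*+O(X+e^{-u})$ on interior margins. On classes $1$ and $Q$ we have $\pi_k=|\alpha_i|=O(\eps X)$. A Taylor expansion of the logarithm now gives
\[
\mathrm{KL}(\pi^*\|\hat\pi)=\sum_{\pi_k^*>0}(\pi_k^*-\hat\pi_k)+O\bigl((X+e^{-u})^2\bigr)
=\sum_{\pi_k^*=0}\hat\pi_k+O\bigl((X+e^{-u})^2\bigr).
\]
This is $O(X^2+\eps^2)$, which proves \eqref{eq:pl}.

By \eqref{eq:master}, $4JD'\le-X^2+C\eps X\le-X^2/2+C\eps^2$. Hence
\[
D'\le-c\min(D,1)+C\eps^2 .
\]
As $\eps\to0$, eventually $D\le1$. By \eqref{eq:eps}, we then have $(D/\eps^2)'\le-\frac c2D/\eps^2+C$ whenever $D>0$. So $D/\eps^2$ is bounded above.
\end{proof}

\subsection{Growth of the weights}
By Lemma~\ref{lem:D}, $s$ is bounded, so $|v_\theta-r|\le C\eps/u$. Write $V_\theta=r+Y$. Then $|V_\theta|^2-\ip{V_\theta}r=|Y|^2+\ip rY$, and
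\[
|\ip{V_\theta}{v_\theta-r}|\le\frac{C\eps}u(\eps+|Y|)\le\frac12|Y|^2+\frac{C\eps^2}u .
\]
Thus \eqref{eq:master} implies
\begin{equation}\label{eq:second}
4JD'+\tfrac12|Y|^2+\ip rY\le C\eps^2/u .
\end{equation}
Let $\bar\theta=u^{-1/L}\theta$. Then
\[
\bar\theta'=u^{-1/L}Y,\qquad(|\bar\theta|^2)'=2Lu^{1-2/L}\ip rY,\qquad\eps^2=u^{-2+2/L}|\bar\theta|^2 .
\]
Put $\Lambda=|\bar\theta|^2+8JLu^{1-2/L}D$. By Lemma~\ref{lem:D}, $\Lambda=|\bar\theta|^2(1+O(1/u))$. Multiplying \eqref{eq:second} by $2Lu^{1-2/L}$ gives
\[
\Lambda'+Lu^{1-2/L}|Y|^2\le Cu^{-2/L}(\eps^2+|D|)\le C\Lambda/u^2 .
\]
By Gronwall's inequality $\Lambda$ is bounded. Together with \eqref{eq:eps}, and after one more integration, this yields
\begin{equation}\label{eq:growth}
|\theta|=\Theta(u^{1/L}),\qquad\eps=\Theta(u^{-1+1/L}),\qquad
\int^\infty\Bigl|\frac{d\bar\theta}{d\log u}\Bigr|^2d\log u<\infty .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:eos}}
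(a) By Lemma~\ref{lem:D}, \eqref{eq:kl} and Pinsker's inequality, $\hat\pi=\pi^*+O(\eps)$. So \eqref{eq:exp} gives
\[
\mu_i^\pm=u+\log(2Jn_q/\omega_q)+O(\eps)
\]
for a sample in an interior class $q$. The difference and the sum of these two relations are \eqref{eq:eos}.

For the time scale, $dt/du=|V|^2/g'(u)$ is of order $e^u|V|^2$. The velocity is bounded, and $\int_{u-1}^u|V|^2\ge|\delta(u)-\delta(u-1)|^2\to4J$. Hence $t=\Theta(e^u)$.

\smallskip
(b) By \eqref{eq:growth}, $|w||\phi_i|\le C|\theta|^{L-1}\le Cu^{1-1/L}$. Apply Theorem~\ref{thm:any}(c).

\smallskip
(c) Let $\bar\theta(u_n)\to\theta^*$ with $u_n\to\infty$. Since $f_i(\bar\theta)=z_i/u$, part (a) and $\mu_k\ge u$ show that $\theta^*$ is feasible. By \eqref{eq:growth}, $\bar\theta$ moves by $o(1)$ on $[u_n,2u_n]$, and these intervals contain points at which $d\bar\theta/d\log u=u^{1-1/L}Y\to0$. We work at those points.

By homogeneity, $\xi_i=u^{1-1/L}\bar\xi_i$ with $\bar\xi_i\in\partial f_i(\bar\theta)$. The identity $r+Y=|V|^2\sum_i\alpha_i\xi_i$ becomes
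\[
\bar\theta+o(1)=\sum_i\nu_i\bar\xi_i,\qquad\nu_i=Lu^{2-2/L}|V|^2\alpha_i .
\]
By \eqref{eq:alpha}, $|V|^2|\alpha_i|\le C\eps|V_\theta|=O(\eps^2)$, so the $\nu_i$ are bounded. They have the required signs by the definition of $\alpha_i$. If a constraint is inactive at $\theta^*$, its margin satisfies $\mu_k-u\ge cu$, and \eqref{eq:exp} gives $\nu_i\to0$. The Clarke subdifferential is locally bounded and has a closed graph. Passing to a subsequence therefore shows that $\theta^*$ is a KKT point. \qed

\end{document}
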